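# A sharp lower bound for the dimension of variational cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational cones used to prove the Maximum Principle bound the set of reachable points from below. We determine to what extent they also bound it from above, for smooth control structures with piecewise smooth controls, a fixed initial point and a fixed time interval. If the largest dimension $r$ of a vertical variational cone is at most two, then the reachable set $R$ has Hausdorff dimension exactly $r$. No analyticity, convexity or Lie rank condition is assumed. The resulting bound $r\ge\min\{3,\dim_H R\}$ is optimal: for every $n\ge4$ there is a structure with $r=3$ and $R=\mathbb R^n$. Consequently, a reachable set with interior points guarantees a control that is not an abnormal extremal precisely when the configuration space has dimension at most three.

*AMS classification:* 49K15, 93B03.

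## 1. Introduction and preliminary definitions

This paper starts from the coordinate-free proof of the Maximum Principle given by B. Langerock [10]. A central step of that proof shows that a variational cone of full dimension forces the set of reachable points to contain a coordinate orthant. We ask how far this can be reversed: if the reachable set is large, how large must some variational cone be?

Fix an initial point and a time interval. Let $R$ be the set of points reachable at the final time, and $r$ the largest dimension of a vertical variational cone. For $C^\infty$ structures and piecewise smooth controls, which is the setting of [10], we prove in Theorem 14 that
$$r\ \ge\ \min\{3,\dim_H R\}.$$
Theorem 15 shows that the number 3 cannot be increased, even if $R=\mathbb R^n$ with $n$ arbitrarily large. Most of the work concerns the case $r=2$.

Converses are known under additional hypotheses: analyticity or a Lie rank condition [8, 14], accessibility from every point [13], a nontangency property [5, 6], or linearity [3, Proposition 9]. A smooth map of rank at most $r$ between finite-dimensional manifolds has an image of dimension at most $r$ [4, 3.4.3], and there are versions for polynomial maps on suitable compact subsets of Hilbert space [11]. No general principle of this kind applies to the space of controls, since S. M. Bates [2] constructed a smooth map of rank at most one from Hilbert space onto the plane. The Sard property also fails for sub-Riemannian end-point maps [12, 15]. In those examples controls of full rank exist, whereas here the rank of every control is bounded. To our knowledge, the bound above is new.

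Three ideas are borrowed. The invariance of a surface of maximal rank goes back to [8, 13]. Covering by graphs of Taylor polynomials is familiar from proofs of Sard's theorem. The use of digit expansions in Section 6 follows [2, 7, 9].

Manifolds are smooth, second countable and without boundary. A *geometric control structure* [10] consists of fibre bundles $\tau:M\to\mathbb R$ and $\nu:U\to M$ and a bundle map $\rho:U\to J^1\tau$ over $M$. We write $n$ for the dimension of the fibres of $\tau$, and fix $m\in M$, $a=\tau(m)$ and $b>a$. A *control* is a piecewise smooth section $u:[a,b]\to U$ whose base section $c=\nu\circ u$ is continuous and satisfies $c(a)=m$ and $j^1c=\rho\circ u$. The set of all end-points $c(b)$ is denoted by $R$.

A *tube* is an open subset of $M$ identified over $\mathbb R$ with $I\times\mathbb R^n$, where $I\supset[a,b]$ is an open interval. Every continuous section over $[a,b]$ lies in a tube, namely a tubular neighbourhood of a nearby smooth section. Over a tube $\nu$ is trivial, with fibre $F$ say, and a control is a piecewise smooth function $v(t)\in F$ together with the solution $c$ of $\dot q=f(t,q,v(t))$. Its *vertical variational cone* is the convex cone generated by the vectors
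$$f(s,c(s),v')-f(s,c(s),v(s)),\qquad v'\in F,\quad a<s\le b,$$
transported to time $b$ by the linearized equation. By [10, Section 7], the closure of this cone depends only on the control, and the control is an *abnormal extremal* if and only if that closure is not the whole vertical space.

**Definition 1.** The *rank* of a control is the dimension of the linear span of its vertical variational cone. The largest rank of a control is denoted by $r$.

*Remark 2.* Take a control of rank $r$ and $r$ independent generators of its cone, at distinct times of continuity. The corresponding needle variations, with small positive lengths, parametrize an $r$-dimensional submanifold of $R$. Hence $\dim_HR\ge r$.

The derivative of the end-point with respect to the length of a needle belongs, with both signs, to the closed cone of the varied control: approach the moving switching time from either side. So if $r=n$, then $R$ has interior points and some control is not an abnormal extremal.

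## 2. A local model for control structures

We first pass to systems on $\mathbb R^n$ whose flows are close to the identity and in which it is possible to stand still.

**Definition 3.** A *model* consists of a point $q_0\in\mathbb R^n$, a time $T>0$, a compact metric space $K$ with a distinguished element $o$, and vector fields $X_{t,v}$ on $\mathbb R^n$, for $(t,v)\in[0,T]\times K$, such that:

1. the fields are supported in a common ball, and they and all their $q$-derivatives are continuous in $(t,v,q)$;
2. $X_{t,o}=0$ and $X_{T,v}=0$;
3. they have a common Lipschitz constant $\Lambda$ with $\Lambda T\le1/200$.

For a probability measure $v$ on $K$ we define $X_{t,v}$ by averaging. The controls of a model are the measurable families $u=(u_t)$ of probability measures. They form a convex set $\mathcal U$. We write $X^u_t=X_{t,u_t}$, denote its flow from time $s$ to time $t$ by $\Phi^u_{s,t}$, and put $E_t(u)=\Phi^u_{0,t}(q_0)$. The control equal to $w$ before time $s$ and to $u$ afterwards is written $w*_su$.

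We use the standard facts about relaxed controls [16]. The set $\mathcal U$ is compact and metrizable in the weak topology, piecewise constant $K$-valued controls are dense in it, and the flows and their derivatives depend continuously on $(u,s,t)$. By condition 3, the differentials of the flows and of their inverses are within $1/100$ of the identity.

Neighbourhoods in $\mathcal U$ are always weak neighbourhoods. Lipschitz paths and their lengths refer to the stronger distance $d(u,w)=\frac12\int_0^T\|u_t-w_t\|\,dt$, defined by the total variation norm.

The *variation fields* of $u$ on $[s_0,s_1]$ are
$$\mathcal Y^u_{s_0,s_1}=\{(\Phi^u_{s_0,s})^*(X_{s,v}-X_{s,v'}) : s_0\le s\le s_1,\ v,v'\text{ probability measures}\}.$$
Put $\mathcal Y^u_t=\mathcal Y^u_{t,T}$ and $\mathcal Y_t=\bigcup_u\mathcal Y^u_t$. These fields are uniformly bounded in every $C^k$ norm. By the variation formula [1, Chapter 2],
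$$\Psi_s=(\Phi^u_{s_0,s})^{-1}\circ\Phi^w_{s_0,s}\quad\text{is the flow of}\quad Y_s=(\Phi^u_{s_0,s})^*(X^w_s-X^u_s).\tag{1}$$
Hence, in every $C^k$ norm,
$$\Psi_t=\mathrm{id}+\int_{s_0}^tY_s\,ds+O(d(u,w)^2),\qquad \int_{s_0}^tY_s\,ds=O(d(u,w)).\tag{2}$$

Let $V_t(u)$ be the image under $D\Phi^u_{0,t}$ of the span of $\mathcal Y^u_{0,t}(q_0)$. By (2), along a Lipschitz path $u_\theta$ the point $E_t(u_\theta)$ is Lipschitz in $\theta$, and its one-sided derivatives, where they exist, lie in $V_t(u_\theta)$.

The *rank of the model* is $\max_u\dim V_T(u)$. If it is at most two, then applying this bound to $u*_tw$ gives
$$\dim\big(V_t(u)+\operatorname{span}\mathcal Y^w_t(E_t(u))\big)\le2\qquad\text{for all }u,w,t.\tag{3}$$

**Proposition 4.** *The set $R$ is contained in a countable union of smooth images of sets $E_T(\mathcal U)$, each coming from a model of rank at most $r$.*

*Proof.* The space of continuous sections is second countable, so countably many tubes contain all base sections. Consider a control $(c,v)$ in one of them. Choose an integer $N\ge\max|c|$ and a member $K_0$ of a fixed compact exhaustion of $F$ that contains the values of $v$. Multiply $f$ by a fixed cut-off function equal to 1 for $|q|\le N+1$.

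Let $\epsilon>0$ be rational. Choose a subdivision of $[a,b]$ with rational interior points, and a step function $v_0$ on it with values in a countable dense subset of $K_0$. We require $\operatorname{dist}(v,v_0)\le\epsilon$, except on some subintervals of total length at most $\epsilon$. On the $i$-th subinterval allow the values $K_i=K_0$ if it is exceptional. Otherwise let $K_i$ be the closed $\epsilon$-ball about $v_0$ in $K_0$.

Put $K=\prod_{i\ge1}K_i$, where only the $i$-th coordinate acts on the $i$-th subinterval, and put $o=v_0$. For small $\epsilon$, all trajectories with these control values stay in $|q|<N+1$.

Pull back the differences $f(t,\cdot,v')-f(t,\cdot,v_0(t))$ by the flow of $v_0$. Their $C^1$ norms are $O(1)$ on the exceptional subintervals and $O(\epsilon)$ on the others. Shrink the latter subintervals by the factor $\epsilon$. Then reparametrize each subinterval by an increasing $C^1$ bijection whose derivative is at most 2 and vanishes at both ends. Now $T=O(\epsilon)$ and $\Lambda=O(1)$, so for small $\epsilon$ we have a model. The point $c(b)$ lies in the image of $E_T(\mathcal U)$ under the flow of $v_0$.

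Piecewise constant $K$-valued controls of this model are controls of the given structure, so they satisfy $\dim V_T\le r$. This inequality extends to $\mathcal U$ by density and lower semicontinuity. Only countably many models occur. ∎

## 3. Some properties of paths of controls

Fix a model. The letter $C$ denotes constants that may change from line to line. We measure the speed, area and width still available at $(t,p)$ by
$$\beta(t,p)=\max_{s\ge t,\ v}|X_{s,v}(p)|,\qquad \omega(t,p)=\max_u\ \max_{Y,Y'\in\mathcal Y^u_t}|Y(p)\wedge Y'(p)|,\qquad \mu=\omega/\beta,$$
with $\mu=0$ where $\beta=0$. These functions have the following properties.

**(a)** By Gronwall's inequality, a trajectory $q(s)$ issuing from $(t,p)$ satisfies $\Lambda|q(s)-p|\le\beta(t,p)/100$. So its speed and $\beta(s,q(s))$ are at most $2\beta(t,p)$. Also $|Y(p)|\le3\beta(t,p)$ for $Y\in\mathcal Y_t$, whence $\mu^2\le9\omega\le81\beta^2$.

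**(b)** The function $\omega$ is continuous, is Lipschitz in $p$, and vanishes for $t=T$. Once it vanishes along a trajectory, it remains zero.

**(c)** There is $\eta_0>0$ such that, if $|p'-p|\le\eta_0\mu(t,p)$, the values of $\beta$ and $\omega$ at $(t,p')$ are within a factor 2 of their values at $(t,p)$. Indeed, they change by at most $\Lambda|p'-p|$ and $C(\beta(t,p)+|p'-p|)|p'-p|$, respectively.

The next lemma says that a system of small width behaves like a system on a line. Two controls with nearly the same end-point can be deformed into each other while the end-point hardly moves.

**Lemma 5.** *Let $0\le s_0\le s_1\le T$, $p\in\mathbb R^n$ and $\mu=\mu(s_0,p)$.*

1. *Let $u,w$ agree outside $[s_0,s_1]$, and put $\Delta=|\Phi^u_{s_0,s_1}(p)-\Phi^w_{s_0,s_1}(p)|$. There is a Lipschitz path $u_\theta$ from $u$ to $w$, of length at most $T$ and changing nothing outside $[s_0,s_1]$, such that*
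$$|\Phi^{u_\theta}_{s_0,s_1}(p)-\Phi^u_{s_0,s_1}(p)|\le C\big(\Delta+(s_1-s_0)\mu\big).$$
*Here $C$ depends only on the model.*
2. *If $\omega(s_0,p)=0$, the points $\Phi^u_{s_0,s_1}(p)$, $u\in\mathcal U$, lie on a 1-Lipschitz graph over a subset of a line.*

*Proof.* If $\beta=\beta(s_0,p)$ vanishes, nothing moves. Otherwise choose $X=X_{s_*,v_*}$, with $s_*\ge s_0$, such that $X(p)=\beta e$ and $|e|=1$. Put $x=\langle e,\cdot\rangle$ and translate so that $p=0$. With the notation of (1), let
$$\gamma(s)=\Psi_s(p),\qquad W(s)=D\Psi_s\big((\Phi^{w*_su}_{s_0,s_*})^*X\big)(p).$$
By (a) and the bound on the differentials of the flows, $|W(s)-\beta e|\le\beta/10$. So the continuous function $e(s)=W(s)/x(W(s))$ satisfies $|e(s)-e|\le1/9$.

For $s\le s'$ we have $\Phi^{w*_su}_{s_0,s'}=\Phi^u_{s_0,s'}\circ\Psi_s$. Thus $\Psi_s^*Y_{s'}$ and $(\Phi^{w*_su}_{s_0,s_*})^*X$ are variation fields of the same control. It follows that $|W(s)\wedge Y_{s'}(\gamma(s))|\le2\omega(s_0,p)$, and hence
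$$\big|Y_{s'}(\gamma(s))-x\big(Y_{s'}(\gamma(s))\big)\,e(s)\big|\le C\mu\qquad(s\le s').\tag{4}$$

Let $h=x\circ\gamma$. For $\xi$ in the range of $h$, let $\pi(\xi)$ be the first time at which $h=\xi$. Define
$$\Gamma(\xi)=\int_0^\xi e(\pi(\xi'))\,d\xi',\qquad g=\gamma-\Gamma\circ h.$$
For almost every $s'$, with $s=\pi(h(s'))\le s'$,
$$\dot g(s')=Y_{s'}(\gamma(s'))-x\big(Y_{s'}(\gamma(s'))\big)e(s),\qquad \gamma(s')-\gamma(s)=g(s')-g(s).$$
By (4), $|\dot g(s')|\le C\mu+C\max_{[s_0,s']}|g|$. Gronwall's inequality gives $|\dot g|\le C\mu$.

If $\mu=0$, then $\gamma(s_1)=\Gamma(h(s_1))$ has slope at most $1/9$ over the line $\mathbb Re$. Hence $\Phi^w_{s_0,s_1}(p)-\Phi^u_{s_0,s_1}(p)$ has slope at most 1. Since $e$ does not depend on $u$ or $w$, this proves 2.

To prove 1, order $[s_0,s_1]$ lexicographically by $(|h(s)|,s)$. Let $B_\theta$ be an initial segment of measure $\theta$, and let $u_\theta$ equal $w$ on $B_\theta$ and $u$ elsewhere. This path is 1-Lipschitz.

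Fix $\theta$, write $B=B_\theta$ and put $\kappa=(s_1-s_0)\mu$. For some $\ell\ge0$ we have $\{|h|<\ell\}\subset B\subset\{|h|\le\ell\}$. Let $\hat h$ be $h$ truncated to $[-\ell,\ell]$, and let $\hat\gamma(s)=\int_{s_0}^s1_B\dot\gamma$. Since $\dot h=0$ almost everywhere on $\{|h|=\ell\}$,
$$\hat\gamma=\Gamma\circ\hat h+O(\kappa).$$
In particular, $\hat\gamma=\gamma+O(\kappa)$ on $B$.

The curve $\tilde\gamma(s)=(\Phi^u_{s_0,s})^{-1}\Phi^{u_\theta}_{s_0,s}(p)$ has velocity $1_BY_s(\tilde\gamma)$. Therefore
$$\Big|\frac d{ds}(\tilde\gamma-\hat\gamma)\Big|\le C|\tilde\gamma-\hat\gamma|+C\kappa.$$
We conclude that $|\tilde\gamma(s_1)|\le2|h(s_1)|+C\kappa\le C(\Delta+\kappa)$. ∎

We shall also need to hold one coordinate of the end-point exactly constant. Whether this is possible depends on the following distinction.

**Definition 6.** A control $u$ is *one-sided* on $[s_0,s_1]$ if the vectors
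$$\int_{s_0}^{s_1}(\Phi^u_{s_0,s})^*(X^w_s-X^u_s)\big(E_{s_0}(u)\big)\,ds,\qquad w\in\mathcal U,\tag{5}$$
lie on one closed half-line from the origin. Otherwise it is *two-sided*. Fix a finite $1/10$-net of the unit sphere. A one-sided control *has direction* $e$, an element of the net, if the unit vector of such a half-line is within $1/10$ of $e$.

The set of vectors (5) increases with $s_1$. By continuity, a control that is two-sided on $[s_0,s_1]$ is already two-sided on a shorter interval $[s_0,s_1']$.

**Lemma 7.** *If $u$ and $w$ are one-sided on $[s_0,s_1]$ with the same direction, then for almost every $s$ in this interval*
$$|(X^w_s-X^u_s)(E_s(w))|+|E_s(w)-E_s(u)|\le C|E_{s_0}(w)-E_{s_0}(u)|.$$

*Proof.* In (5) we may replace $w$ by $u$ outside any measurable set, so the integrand lies on the half-line almost everywhere. Put $D=X^w_s-X^u_s$. Then $\langle e,D(E_s(u))\rangle\ge0$, and, exchanging $u$ and $w$, $-\langle e,D(E_s(w))\rangle\ge\frac12|D(E_s(w))|$. Adding gives $|D(E_s(w))|\le4\Lambda|E_s(w)-E_s(u)|$. Now apply Gronwall's inequality. ∎

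If $u$ is two-sided on $[s_0,s_1]$, there are controls $w_+,w_-$ and a linear form $x$ that is positive on the vector (5) of $w_+$ and negative on that of $w_-$. For $w\in\mathcal U$ and $|\sigma|\le1$, let $w^\sigma$ equal $w+|\sigma|(w_{\operatorname{sgn}\sigma}-w)$ on $[s_0,s_1]$ and $w$ elsewhere.

**Lemma 8.** *There are $c_0,\sigma_0>0$ and a convex neighbourhood $\mathcal N$ of $u$ with the following property. For $u',w\in\mathcal N$, $t\ge s_1$ and $p$ near $E_{s_0}(u)$, the function*
$$H(\sigma)=x\big((\Phi^{u'}_{s_0,t})^{-1}\Phi^{w^\sigma}_{s_0,t}(p)-p\big)$$
*has one-sided derivatives at least $c_0$ on $[-\sigma_0,\sigma_0]$ and has a unique zero $\sigma(w)$ there. This zero is Lipschitz in $w$, and $|\sigma(w)|\le|H(0)|/c_0$.*

*Proof.* On each side of $\sigma=0$, the derivative is continuous in all the data. For $u'=w=u$, $p=E_{s_0}(u)$ and $\sigma=0$, both one-sided derivatives are positive and independent of $t$, by (2). This gives $c_0$ and $\sigma_0$. Shrink the neighbourhoods until $|H(0)|\le c_0\sigma_0$. The last assertions follow because $H$ is Lipschitz in $w$. ∎

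We write $w^\natural=w^{\sigma(w)}$ and say that $w$ has been *levelled* with respect to $u'$ at time $t$. Levelling fixes $u'$. It turns a Lipschitz path of controls into a Lipschitz path whose end-points lie in the hypersurface $\Phi^{u'}_{s_0,t}(\{x=x(p)\})$. It multiplies their distance from $\Phi^{u'}_{s_0,t}(p)$ by at most $C$.

## 4. Jets of invariant surfaces

Assume now that the model has rank at most two and that $n\ge3$. We use orthonormal coordinates $(x,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, and write $\xi=(x,z)$.

A *jet* is the infinite jet, at one point, of a smooth surface $y=\phi(x,z)$. Its coordinates are $\xi$ and the derivatives $y_{il}=\partial_x^i\partial_z^l\phi(\xi)$. A vector field is *tangent* to the jet if it is tangent to the surface to infinite order at that point.

A *contact path* is a path of jets $j_\theta$ whose coordinates are Lipschitz in $\theta$ and satisfy
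$$dy_{il}=y_{i+1,l}\,dx+y_{i,l+1}\,dz.$$
Its length and diameter are those of the underlying path in $\mathbb R^n$. Diffeomorphisms preserve contact paths as long as the surfaces remain graphs.

Let $P^k_\theta$ be the Taylor polynomial of degree $k$ of $j_\theta$. Its derivative with respect to $\theta$ telescopes, and so
$$|\partial_\theta P^k_\theta(\xi)|\le C_k|\xi-\xi_\theta|^k\,|\dot\xi_\theta|,\tag{6}$$
where $C_k$ depends on a bound for the derivatives of order $k+1$.

Let $A_t$ be the closure of $\{E_t(w):\dim V_t(w)=2\}$. Suppose that $p\in A_{t_0}$ and that $Y_1,Y_2\in\mathcal Y_{t_0}$ are independent at $p$. Let $S_p$ be the surface formed by the points $e^{s_1Y_1}e^{s_2Y_2}(p)$ with $s_1,s_2$ small, and take coordinates in which it has slope at most $1/10$. For $t\ge t_0$ put
$$q_t(w)=\Phi^w_{t_0,t}(p),\qquad j_t(w)=\text{the jet of }\Phi^w_{t_0,t}(S_p)\text{ at }q_t(w).$$
Each coordinate of these jets is bounded uniformly in $t$ and $w$, and locally uniformly in $p$. The same holds after pulling back by a flow.

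**Lemma 9.** *Every field in $\mathcal Y_t$ is tangent to every jet $j_t(w)$. If $w_\theta$ is a Lipschitz path, then $j_t(w_\theta)$ is a contact path.*

*Proof.* The flow $\Phi^w_{t_0,t}$ pulls $\mathcal Y_t$ back into $\mathcal Y_{t_0}$, so for the first assertion we may take $t=t_0$. Choose a piecewise constant $w$ with $\dim V_{t_0}(w)=2$ and $E_{t_0}(w)$ close to $p$. Two needle variations of small positive lengths produce a smooth surface $\Sigma$ of end-points, whose tangent planes are the spaces $V_{t_0}$.

By (3), all fields of $\mathcal Y_{t_0}$ are tangent to $\Sigma$. In particular, $\Sigma$ and $S_{p'}$ have the same germ at each $p'\in\Sigma$. Thus all fields of $\mathcal Y_{t_0}$ are tangent to the jet of $S_{p'}$ at $p'$, for points $p'$ arbitrarily close to $p$. Let $p'\to p$.

For the second assertion let $\delta=d(w,w')$. By (2),
$$\Psi=(\Phi^w_{t_0,t})^{-1}\Phi^{w'}_{t_0,t}=\mathrm{id}+\bar Y+O(\delta^2),$$
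where $\bar Y=O(\delta)$ is tangent to the jet of $S_p$ at $p$. Let $\bar Y'$ be the field tangent to $S_p$ with the same $\xi$-components as $\bar Y$. Every finite jet of $\Psi|_{S_p}$ at $p$ differs by $O(\delta^2)$ from that of the time-one map of $\bar Y'$, which preserves $S_p$.

Hence, up to $O(\delta^2)$ in each coordinate, $j_t(w')$ is the jet of the surface $\Phi^w_{t_0,t}(S_p)$ at a point within $O(\delta)$ of $q_t(w)$. The Lipschitz property and the contact equations follow. ∎

The next lemma allows us to shorten contact paths. It says that they cannot branch where two tangent fields are independent, or where their determinant has only a simple zero.

**Lemma 10.** *Let $j_\theta$, $0\le\theta\le1$, be a contact path on which $x$ is constant and $|z(\theta)-z(0)|\le\ell$. Let $Y,Y'$ be smooth vector fields tangent to all $j_\theta$, and put*
$$\alpha=(Yx)(Y'z)-(Y'x)(Yz).$$
*Suppose that the second $z$-derivative of $\alpha$ along each jet is at most $C_0$ in absolute value, and that $|\alpha|>3C_0\ell^2$ at the initial point. Then $j_\theta$ depends only on $z(\theta)$. In particular, $j_0$ and $j_1$ are joined by a contact path that uses only jets of the given path and on which $z$ is monotone.*

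*Proof.* Write $\alpha',\alpha''$ for the $z$-derivatives of $\alpha$ along the jets, so that $d\alpha=\alpha'dz$ and $d\alpha'=\alpha''dz$. On an interval where the jet is a function of $z$, the contact equations show that this function is smooth, with $y_{i,l+1}$ as the derivative of $y_{il}$.

Put $Z=(Yx)Y'-(Y'x)Y$, so that $Zx=0$ and $Zz=\alpha$. On an interval where $\alpha\ne0$, the underlying point stays on one solution curve of
$$\alpha\,\frac{dy}{dz}=Zy.\tag{7}$$
There the jet is determined by the point, as one sees by differentiating the two tangency conditions. So the jet is a function of $z$ on such an interval. This extends to its closure, because each coordinate has a bounded derivative.

We may therefore assume that $\alpha$ has a first zero $\theta_1$. By the mean value theorem, $|\alpha'(\theta_*)|>3C_0\ell$ for some $\theta_*\le\theta_1$. On every interval $[0,\theta']\supset[0,\theta_1]$ on which the jet is a function of $z$, we then have
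$$|\alpha'|\ge|\alpha'(\theta_*)|-2C_0\ell>0.$$
It suffices to prove the conclusion on intervals $[0,\theta']$ on which $\alpha'$ does not vanish, since this bound then excludes a first zero of $\alpha'$.

Let $\Theta$ be the zero set of $\alpha$ in such an interval. Almost everywhere on $\Theta$ we have $d\alpha=0$, hence $dz=0$ and $dy_{il}=0$. On the closure of a complementary interval, $\alpha$ is a strictly monotone function of $z$. If both ends belong to $\Theta$, they therefore carry the same $z$ and the same jet. Since the coordinates are Lipschitz, the jet is constant on $\Theta$. Let $z_0$ be its $z$-coordinate.

Each complementary interval now traces a solution of (7) on one side of $z_0$. All these solutions have the same Taylor series at $z_0$, and along each of them $|\alpha|\ge|z-z_0|/C$. The difference $g$ of two solutions on the same side therefore satisfies
$$|g'(z)|\le C|g(z)|/|z-z_0|.$$
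For $z_1$ between $z_0$ and $z$ we obtain
$$|g(z)|\le|g(z_1)|\left(\frac{|z-z_0|}{|z_1-z_0|}\right)^C.$$
Since $g$ is flat at $z_0$, letting $z_1\to z_0$ gives $g=0$. Thus the points, and with them the jets, depend only on $z$. ∎

## 5. The dimension of the set of reachable points

We keep the assumptions of Section 4 and suppose that $\omega(0,q_0)>0$. Let $t_u>0$ be the first time at which $\omega(t,E_t(u))=0$. Every control belongs to one of the following countably many families.

- **(I)** $u$ is one-sided on $[0,t_u]$.
- **(II)** $u$ is two-sided on $[0,t_u]$, and $E_t(u)\notin A_t$ for a sequence of times increasing to $t_u$.
- **(III)** For a given rational $t_0$, we have $t_0<t_u$, $u$ is two-sided on $[0,t_0]$, and $E_{t_0}(u)\in A_{t_0}$. We subdivide this family according to whether $u$ is **(IIIa)** one-sided on $[t_0,t_u]$ with a given direction, or **(IIIb)** two-sided there.

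Give each family the topology induced by $u\mapsto(u,t_u)$. This topology is second countable. To bound $\dim_HE_T(\mathcal U)$, it therefore suffices to treat a neighbourhood of each control within its family.

**Lemma 11.** *The end-points of the controls in (I) and (II) form a set of Hausdorff dimension at most two.*

*Proof.* By Lemma 7, controls in (I) with the same direction have the same $t_u$ and the same point $E_{t_u}(u)$. By Lemma 5, their end-points lie on a Lipschitz curve.

Let $u$ belong to (II). Apply Lemma 8 on an interval $[0,s_1]$ with $s_1<t_u$. Choose a neighbourhood $[t',t'']$ of $t_u$ in $[0,T]$, with $t'>s_1$, so small that the control $\bar u$, equal to $o$ on $[t',t'']$ and to $u$ elsewhere, belongs to $\mathcal N$.

Let $u'\in\mathcal N$ belong to (II), with $t'<t_{u'}\le t''$. Take $t\in\,]t',t_{u'}[$ with $E_t(u')\notin A_t$, and level the segment from $u'$ to $\bar u$ with respect to $u'$ at time $t$. Its end-points form a Lipschitz path in a hypersurface. Wherever this path has a nonzero derivative, $V_t$ contains both that derivative and the transversal $\sigma$-derivative of Lemma 8, so the point lies in $A_t$.

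The path starts outside the closed set $A_t$, and is therefore constant. Hence $E_t(u')$ lies on the compact Lipschitz curve $\{E_{t'}(u^\sigma):|\sigma|\le1\}$. Letting $t\to t_{u'}$, we see that $E_{t_{u'}}(u')$ lies on it too.

Cover this curve by $O(1/\varepsilon)$ compact sets of diameter at most $\varepsilon$. For each of them, choose $(t_*,p_*)$ with $p_*$ in the set, $\omega(t_*,p_*)=0$ and $t_*$ minimal. Suppose that $E_{t_{u'}}(u')$ lies in the set. Then $t_*\le t_{u'}$, and the control $o*_{t_{u'}}u'$ takes $(t_*,p_*)$ to within $2\varepsilon$ of $E_T(u')$. By Lemma 5, all these end-points are covered by $O(\varepsilon^{-2})$ balls of radius $\varepsilon$. ∎

Now fix $u$ in a family (IIIa) or (IIIb), and put $\bar p=E_{t_0}(u)$. Since $\omega(t_0,\bar p)>0$, we can choose $Y_1,Y_2$ in a single set $\mathcal Y^w_{t_0}$ that are independent at $\bar p$. We use them to define the surfaces $S_p$, and take coordinates in which $T_{\bar p}S_{\bar p}=\{y=0\}$.

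In case (IIIb), fix also $t_1<t_u$ such that $u$ is two-sided on $[t_0,t_1]$. The vectors (5) lie in $T_{\bar p}S_{\bar p}$ by Lemma 9. So we may arrange that the coordinate $x$ is the linear form used in Lemma 8 for this interval.

Let $\mathcal W$ be a neighbourhood of $u$ in its family, which we shall shrink finitely many times. Put $P=E_{t_0}(\mathcal W)\subset A_{t_0}$. Constants may now depend on the choices just made.

**Lemma 12.** *If $\mathcal W$ is small enough, then $\operatorname{dist}(p',S_p)\le C_k|p'-p|^k$ for all $p,p'\in P$ and all $k$.*

*Proof.* By (3), $V_{t_0}(w)\subset\operatorname{span}(Y_1,Y_2)$ whenever $E_{t_0}(w)$ is near $\bar p$. Write $p=E_{t_0}(u')$ and $p'=E_{t_0}(u'')$. Using Lemma 8 on $[0,t_0]$, level the segment from $u'$ to $u''$ with respect to $u'$.

Its end-points form a path near $\bar p$ that is tangent to $\operatorname{span}(Y_1,Y_2)$. This path lies in a hypersurface $\{h=0\}$ uniformly transverse to that plane field. It therefore stays on one integral curve of the nonvanishing field $(Y_1h)Y_2-(Y_2h)Y_1$. Undoing the levelling joins its last point to $p'$ by an arc of length $O(|p'-p|)$, again tangent to the plane field.

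Taking the direct route along the integral curve, we obtain a path from $p$ to $p'$ of length $O(|p'-p|)$, tangent to $\operatorname{span}(Y_1,Y_2)$. Let $S_p$ be the graph of $\phi$, and put $g=y-\phi(x,z)$. Since $Y_1,Y_2$ are tangent to the jet of $S_p$ at $p$, the derivative of $g$ with respect to arc length is at most $C|g|+C_k|p'-p|^k$ in norm. Gronwall's inequality completes the proof. ∎

Fix a small $\varepsilon>0$ and $p\in P$, and use the notation $q_t$, $j_t$ of Section 4. We call $j_t(u')$ and $j_t(u'')$ *linked* if they are joined by a contact path that consists of jets $j_t(w)$, has length at most $C$, and has diameter at most $C\varepsilon$. The essential point is that a polynomial number of classes suffices to link the jets.

**Lemma 13.** *If $\mathcal W$ is small enough, there are constants $B$ and $C$, independent of $\varepsilon$ and $p$, with the following property. The controls $u'\in\mathcal W$ with $|E_{t_0}(u')-p|\le\varepsilon^2$ can be divided into at most $C\varepsilon^{-B}$ classes. For any $u',u''$ in one class, there is a time $t$ at which $j_t(u')$ and $j_t(u'')$ are linked and $\omega(t,q_t(u''))\le C\varepsilon^2$.*

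*Proof.* For the controls in question, $|q_t(u')-E_t(u')|\le2\varepsilon^2$.

In case (IIIa) one class suffices. Take $t=\min(t_{u'},t_{u''})$. Lemma 7 and (b) give $\omega(t,q_t(u''))\le C\varepsilon^2$. By Lemma 7 again, the point $q_t(u''*_\theta u')$ moves with speed at most $C\varepsilon^2$ as $\theta$ runs from $t_0$ to $t$. By Lemma 9, this links the two jets.

Consider case (IIIb). Let $\eta\in\,]0,\eta_0]$ be a small number, to be fixed below. Choose $s_0\in[t_1,t_u[$ with $t_u-s_0<\eta$, and put
$$s^*=\min(T,s_0+\eta),\qquad p_0=E_{s_0}(u),\qquad \mu_0=\mu(s_0,p_0)>0.$$
Shrink $\mathcal W$ so that $t_{u'}\le s^*$ on $\mathcal W$, and so that $|q_{s_0}(w)-p_0|\le\eta\mu_0$ for all $p\in P$ and all $w$ in the convex hull of $\mathcal W$.

Only the restrictions of controls to $[t_0,s^*]$ will matter. For small $\eta$ and $\mathcal W$, Lemma 8 on $[t_0,t_1]$ therefore applies to every control that agrees on $[t_0,s_0]$ with an element of that convex hull. By (b), there is a fixed positive multiple $\omega_*$ of $\varepsilon^2$ such that $\omega(s^*,q_{s^*}(u'))\le\omega_*$ for all the controls in question.

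*Construction of the classes.* We build a tree. A node of depth $i$ consists of a time $s_i\le s^*$, a point $p_i$ and a set $\mathcal C_i$ of controls such that
$$|q_{s_i}(u')-p_i|\le\eta\mu_i\qquad(u'\in\mathcal C_i).\tag{8}$$
Here $\beta_i,\omega_i,\mu_i$ denote the values at $(s_i,p_i)$. The root consists of $s_0$, $p_0$ and all the controls in question. A node is a leaf if $\omega_i\le4\omega_*$. Otherwise put
$$\omega_{i+1}=\max(\mu_i^2/36,\ \omega_*)\le\omega_i/4.$$

By (c), along each trajectory of $\mathcal C_i$ the function $\omega$ is at least $\omega_i/2$ at time $s_i$. So it takes the value $\omega_{i+1}$ at some time in $[s_i,s^*]$. Record one such time and the corresponding point. By (a) and (c), after time $s_i$ both $\beta$ and the speed are at most $4\beta_i$. In particular, the recorded points lie within $C\beta_i$ of $p_i$.

Put $\delta=\eta\omega_{i+1}/(20\beta_i)$. Sort the recorded pairs into cells of diameter $\delta$ in space and $\delta/\beta_i$ in time. Each nonempty cell defines a child, with one of its recorded pairs as $(s_{i+1},p_{i+1})$. The controls of this child satisfy
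$$|q_{s_{i+1}}(u')-p_{i+1}|\le5\delta\le\eta\min(\mu_i,\mu_{i+1}),\tag{9}$$
so (8) is preserved. The classes are the leaves.

*The number of classes.* A node has at most $C_\eta(\beta_i^2/\omega_{i+1})^{n+1}$ children. If $\omega_{i+1}=\mu_i^2/36$, then
$$\beta_i^2/\omega_{i+1}=(\omega_i/\omega_{i+1})^2/36.$$
Since $\omega_i/\omega_{i+1}\ge4$, the number of children is then at most $(\omega_i/\omega_{i+1})^{B'}$ for a constant $B'$. If instead $\omega_{i+1}=\omega_*$, the children are leaves and there are at most $C_\eta\omega_*^{-n-1}$ of them. The ratios telescope along each branch, so there are at most $C_\eta\omega_*^{-n-1}(\omega_0/\omega_*)^{B'}$ leaves.

*Linking.* Let $u',u''$ belong to one leaf, of depth $N$. Let $J_t$ be the set of all jets $j_t(w)$, pulled back by $\Phi^{u'}_{t_0,t}$. These sets increase with $t$, because any control can be continued by $u'$. The pulled-back jet of $u'$ itself is always the jet $j^0$ of $S_p$ at $p$.

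We level with respect to $u'$, so that the pulled-back jets of levelled controls satisfy $x=x(p)$. Put $g_i=u''*_{s_i}u'$, and let $k_i$ be the pulled-back jet of $g_i^\natural$. It is the same at all times $t\ge s_i$, and by (8) it lies over a point within $C\eta\mu_i$ of $p$. We claim:

$(*)_i$  The jets $j^0$ and $k_i$ are joined by a contact path in $J_{s_i}$ on which $x$ is constant and $z$ is monotone.

Since slopes are bounded, such a path has length at most $C\eta\mu_i$. In the proof of the claim, no constant depends on $\eta$ or $i$.

Assume $(*)_i$ with $i<N$. Apply Lemma 5 to $g_i$ and $g_{i+1}$ on $[s_i,s_{i+1}]$, starting from $q_{s_i}(u'')$. The interval has length at most $\eta$. The width is at most $4\mu_i$ by (c), and $\Delta\le C\eta\mu_i$ by (8) and (9). Level the resulting path, take its pulled-back jets, and precede them by the path in $(*)_i$. This gives a contact path in $J_{s_{i+1}}$ from $j^0$ to $k_{i+1}$, on which $x$ is constant and which stays within $C\eta\mu_i$ of $p$.

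On the other hand, (c) gives
$$\omega(s_{i+1},q_{s_{i+1}}(u'))\ge\omega_{i+1}/2\ge\mu_i^2/72.$$
Pull back two fields that realize this value. By Lemma 9 they are tangent to all jets of $J_{s_{i+1}}$. Their values at $p$ lie in $T_pS_p$, so their determinant satisfies $|\alpha(p)|\ge\mu_i^2/C$. For sufficiently small $\eta$, Lemma 10 applies with $\ell=C\eta\mu_i$ and gives $(*)_{i+1}$.

The same argument gives $(*)_0$: use the levelled segment from $u'$ to $g_0$, and the inequality $\omega(s_0,q_{s_0}(u'))\ge\mu_0^2/18$. This fixes $\eta$ and proves the claim.

Finally, extend the path in $(*)_N$ by undoing the levelling of $g_N$, and apply $\Phi^{u'}_{t_0,s_N}$. The result joins $j_{s_N}(u')$ to $j_{s_N}(u'')$ and has length at most $C\mu_N\le C\varepsilon$. Also $\omega(s_N,q_{s_N}(u''))\le2\omega_N\le C\varepsilon^2$. ∎

We can now prove the lower bound.

**Theorem 14.** *Consider a smooth geometric control structure, an initial point and a time interval. If the largest rank $r$ of a piecewise smooth control is at most two, then $\dim_HR=r$. Hence $r\ge\min\{3,\dim_HR\}$ in all cases.*

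*Proof.* By Remark 2 and Proposition 4, it suffices to show that $\dim_HE_T(\mathcal U)\le r$ for a model of rank at most $r$. If $r=0$, then $\beta(0,q_0)=0$ and nothing moves. If $\omega(0,q_0)=0$, which holds when $r=1$, apply Lemma 5. The case $n\le2$, $r=2$ is trivial. By Lemma 11, it remains to treat $E_T(\mathcal W)$.

Cover $P$ by $O(\varepsilon^{-2n})$ balls of radius $\varepsilon^2$ with centres $p\in P$. For each centre take the classes of Lemma 13, and subdivide them so that $q_T$ varies by at most $\varepsilon$ on each. This gives $O(\varepsilon^{-B-3n})$ classes in all.

Let $u',u''$ belong to one class, let $t$ be given by Lemma 13, and put $g=u''*_tu'$. Applying $\Phi^{u'}_{t,T}$ to the link at time $t$ shows that $j_T(u')$ and $j_T(g)$ are linked. Next apply Lemma 5 to $g$ and $u''$ on $[t,T]$. Here $\Delta\le C\varepsilon$ and $\mu\le3\sqrt\omega\le C\varepsilon$, so $j_T(g)$ and $j_T(u'')$ are linked as well.

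By (6), the Taylor polynomials of degree $k$ of $j_T(u')$ and $j_T(u'')$ differ by at most $C_k\varepsilon^k$ within distance $C\varepsilon$ of their base points. By Lemma 12, $E_T(u'')$ is within $C_k\varepsilon^k$ of $\Phi^{u''}_{t_0,T}(S_p)$, and it is within $2\varepsilon^2$ of $q_T(u'')$.

All end-points of the class thus lie within $C_k\varepsilon^k$ of a bounded piece of the graph of one polynomial in two variables, with coefficients bounded by $C_k$. Hence $E_T(\mathcal W)$ is covered by $C_k\varepsilon^{-B-3n-2k}$ balls of radius $\varepsilon^k$, and
$$\dim_HE_T(\mathcal W)\le2+\frac{B+3n}{k}.$$
Neither $B$ nor $\mathcal W$ depends on $k$. Let $k\to\infty$. ∎

## 6. A control structure of rank three

Let $n\ge4$, and use coordinates $(x,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. In the structure below, $x$ selects the successive binary digits of $y$. The variable $z$ accumulates the errors of selection and switches off all later digits as soon as one digit can vary.

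Divide $[0,1[$ into consecutive intervals $I_j$ of length $1/(j(j+1))$, $j\ge1$. Let $\varphi_j^1,\varphi_j^2,\varphi_j^3$ be rescaled copies of one nonnegative bump function, each with integral 1, supported inside the successive thirds of $I_j$. Let $\varphi_x$ and $\varphi_z$ be such bumps in $]1,2[$ and $]2,3[$. Put
$$\epsilon_j=\exp(-j^{1/4}),\qquad\delta_j=\exp(-j^{1/2}),\qquad\chi_j(z)=\chi\Big(\frac{z-\delta_{j+1}}{\delta_j-\delta_{j+1}}\Big),$$
where $\chi$ is smooth, equals 1 on $]-\infty,0]$ and vanishes on $[1,\infty[$.

Let $N_1=\mathbb Z$ and $D_1=\mathbb Z^{n-2}$. For $j\ge2$, let $N_j=\{1,\dots,2^{n-2}\}$ and $D_j=\{0,1\}^{n-2}$. Choose smooth functions $\zeta_j:\mathbb R\to[0,1]$ and $G_j:\mathbb R\to\mathbb R^{n-2}$ such that:

- $\zeta_j$ vanishes exactly on $N_j$, and equals 1 at distance at least $1/4$ from $N_j$;
- $G_j$ is locally constant within distance $1/3$ of $N_j$, and maps $N_j$ bijectively onto $D_j$;
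- for $j\ge2$, both functions are independent of $j$ and constant outside a compact set.

With a scalar control $v\in\mathbb R$, consider
$$\begin{aligned}
\dot x&=\Big(\varphi_x(t)+\sum_j\epsilon_j\varphi_j^1(t)\Big)v,\\
\dot z&=\varphi_z(t)\,v+\sum_j\delta_j\varphi_j^2(t)\,\zeta_j(x/\epsilon_j^2),\\
\dot y&=\sum_j2^{-j}\varphi_j^3(t)\,\chi_j(z)\,G_j(x/\epsilon_j^2).
\end{aligned}\tag{10}$$

**Theorem 15.** *For every $n\ge4$, (10) is a smooth control structure, affine in one control variable. Starting from the origin on the interval $[0,3]$, every control has rank at most three, and every point of $\mathbb R^n$ is reached by a smooth control.*

*Proof.* For $j\ge2$, any fixed derivative of the $j$-th term in each sum is bounded by a constant times a power of $j$ times one of
$$\epsilon_j,\qquad\delta_j\epsilon_j^{-N},\qquad2^{-j}(\delta_j\epsilon_j)^{-N},$$
where $N$ depends on the order of the derivative. These bounds tend to zero. Since the terms have disjoint time supports, (10) is smooth at $t=1$. It is triangular, so its solutions are global.

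For a bounded control $v$ put
$$k_j=\epsilon_j^{-2}\sum_{i\le j}\epsilon_i\int\varphi_i^1v\,dt,\qquad z_j=\sum_{i\le j}\delta_i\zeta_i(k_i).$$
Then
$$y(3)=\sum_j2^{-j}\chi_j(z_j)G_j(k_j).\tag{11}$$
The estimates above permit termwise differentiation with respect to $v\in L^\infty$.

If $z_j\ge\delta_j$, then $\chi_j$ and $\chi_j'$ vanish at $z_j$. If $z_j<\delta_j$, then $\zeta_j(k_j)<1$, so $G_j'(k_j)=0$ and $G_j(k_j)\in D_j$. Hence the $j$-th term of (11) has zero differential unless
$$\delta_{j+1}<z_j<\delta_j,\tag{12}$$
and in that case its differential takes values in the line spanned by $G_j(k_j)$. At most one index satisfies (12), since (12) implies $z_i\ge z_j>\delta_i$ for all $i>j$.

The differential of $y(3)$ therefore has rank at most one, and that of the end-point map has rank at most three. Since the system is affine in an unconstrained control, the image of this differential is the vertical variational cone.

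Now let $(x^*,z^*,y^*)$ be given. Write $y^*=\sum_j2^{-j}G_j(k_j)$ with $k_j\in N_j$. Put $c_1=\epsilon_1k_1$ and $c_j=(\epsilon_j^2k_j-\epsilon_{j-1}^2k_{j-1})/\epsilon_j$ for $j\ge2$, and define
$$v=\sum_jc_j\frac{\varphi_j^1}{\|\varphi_j^1\|_{L^2}^2}+x^*\frac{\varphi_x}{\|\varphi_x\|_{L^2}^2}+z^*\frac{\varphi_z}{\|\varphi_z\|_{L^2}^2}.\tag{13}$$
Since $c_j=O(\epsilon_j)$, this control is smooth. It produces the chosen $k_j$, so all $z_j$ vanish. The trajectory is at $(0,0,y^*)$ at time 1 and at $(x^*,z^*,y^*)$ at time 3. ∎

By Theorem 14, this structure has $r=3$ exactly.

## 7. Consequences for the Maximum Principle

The two theorems determine the dimensions in which a large reachable set guarantees a control that is not abnormal.

**Corollary 16.** *For $1\le n\le3$, the following are equivalent:*

1. *$\dim_HR>n-1$;*
2. *$R$ has interior points;*
3. *some control is not an abnormal extremal.*

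*For every $n\ge4$, there is a structure with $R=\mathbb R^n$ in which every control is an abnormal extremal.*

*Proof.* Condition 2 implies condition 1, which implies $r=n$ by Theorem 14. Condition 3 implies $r=n$ directly. By Remark 2, $r=n$ implies conditions 2 and 3. The last assertion follows from Theorem 15. ∎

Let $L$ be a smooth cost function, and adjoin the cost coordinate $J$, with $\dot J=L$. By [10, Section 7], a control is an *extremal* if and only if some nonzero covector $(\psi,\lambda)$ with $\lambda\le0$ is nonpositive on its vertical cone in this extended structure. It is *normal* if one can take $\lambda<0$, and *strictly abnormal* if it is abnormal and not normal.

**Corollary 17.** *Let $n\le2$. If every control is an extremal for $L$, then the set of all pairs (end-point, cost) has Hausdorff dimension at most $n$. For every $n\ge3$, there is a problem in which every control is an extremal and these pairs fill $\mathbb R^{n+1}$.*

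*Proof.* A control whose extended cone is dense in the vertical space is not an extremal. The first assertion is therefore Corollary 16 for the extended structure. For the second, take (10) in dimension $n+1$ and regard the last component of $y$ as the cost. Every extended cone is a proper linear subspace, so it has a nonzero annihilating covector with $\lambda\le0$. ∎

For the structure (10), the case $\lambda=0$ of the Maximum Principle is also unavoidable at almost every end-point.

**Proposition 18.** *Consider (10) with $L=v^2/2$, starting from the origin on $[0,3]$. For almost every end-point there is a unique optimal control, and it is smooth and strictly abnormal.*

*Proof.* If some $z_j$ is positive, then (11) is a finite sum in which all terms but at most one are dyadic vectors, and the remaining term is a real multiple of an integer vector. So $y(3)$ lies in a countable union of lines. This is a null set, because $n-2\ge2$.

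Let $y^*$ lie outside these lines and have no dyadic rational coordinate. Any control reaching $(x^*,z^*,y^*)$ then has all $z_j=0$, and its $k_j\in N_j$ are determined by $y^*$. The end-point condition is therefore equivalent to
$$\int\varphi_j^1v=c_j\quad(j\ge1),\qquad\int\varphi_xv=x^*,\qquad\int\varphi_zv=z^*.$$
The bumps are orthogonal in $L^2$, so (13) is the unique minimizer.

Along a normal extremal, normalized by $\lambda=-1$, the maximum condition gives $v=\langle\psi,\partial_vf\rangle$. Its end-point is thus a smooth function of $\psi(0)$, defined on an open subset of $\mathbb R^n$. This function factors through the end-point map, so its rank is at most $3<n$. By Sard's theorem, its image is a null set. ∎

The lower bound has been proved for the piecewise smooth controls of [10]. Within a model, the proof covers all measurable and relaxed controls. Proposition 4, however, uses piecewise continuity, and we make no claim about measurable controls on arbitrary time intervals.
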